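# Sharp Least-Squares Bounds for $n$-Step Projection Methods under All Orderings and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**: For $n\ge3$ closed convex sets in a Hilbert space, the $n$-step projection method with a fixed order and relaxation parameter $\alpha\in(0,2)$ converges weakly to a cycle whenever one exists. We determine how far the centre of this cycle can be from minimizing the sum of squared distances to the sets. The largest relative error is exactly $\beta^2\cot^2(\pi/n)$, where $\beta=\alpha/(2-\alpha)$. If the order is chosen optimally for the given sets, or once at random, the worst-case (mean) error for $\alpha\le1$ has order $\alpha^2n+\alpha^4n^3/(1+\alpha^2n)$. The critical relaxation parameter for the best order is therefore $n^{-3/4}$. Without relaxation, the best order improves the worst-case error only by a factor tending to $4$. The lower bounds use polyhedra in dimension $O(n^2)$ and hold for all orders simultaneously. We also find the corresponding sharp order for cyclic gradient steps on smooth convex functions.

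**Key words**: $n$-step projection methods; cyclic system of variational inequalities; least squares; ordering; under-relaxation

Verma [1] analysed a two-step projection method for a pair of variational inequalities. Luo, Peng and Liu [2] passed to a cyclic system of $n$ inequalities and studied the convergence of an $n$-step method under strong monotonicity. Such a result leaves open how good the limit is, and how this depends on the order of the $n$ steps. The question already arises for projections onto convex sets with no common point. For two sets the limit is a nearest pair [3], whose midpoint is a least-squares solution. For three or more bounded sets a limit cycle still exists [4], but Baillon, Combettes and Cominetti [5] showed that no functional characterizes it.

Two remedies are in common use. The first is under-relaxation, which recovers a least-squares solution in the limit for hyperplanes [6] and in some other cases [7]. The general conjecture of De Pierro to this effect is false [8]; see [9] for a survey. The second is to choose the order well [10]. For gradient steps of size $\alpha=O(1/n)$, one random shuffle reduces the error bound from $O(\alpha^2n^2)$ to $O(\alpha^2n)$ [11]. Lower bounds for strongly convex problems after a given number of sweeps appear in [12] for random orders and in [13, 14] for arbitrary orders. Here we determine the joint effect of both remedies on the limit cycle, with no regularity or strong monotonicity assumption. To our knowledge, the intermediate term $\alpha^4n^3$ and the failure of all orders at once for larger $\alpha$ are new.

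Let $H$ be a real Hilbert space and let $n\ge3$. An *order* is a permutation $\sigma$ of $\{1,\dots,n\}$ consisting of a single cycle. Given mappings $T_i:H\to H$, proper convex lower semicontinuous functions $\phi_i$ and numbers $\rho_i>0$, consider the problem of finding $x_1,\dots,x_n\in H$ such that

$$\langle \rho_iT_i(x_{\sigma(i)})+x_i-x_{\sigma(i)},\,y-x_i\rangle\ge\rho_i\phi_i(x_i)-\rho_i\phi_i(y)\qquad\forall y\in H,\ i=1,\dots,n.\tag{1}$$

For $\sigma(i)=i+1\pmod n$ this is the system of [2].

Let $K_1,\dots,K_n\subset H$ be nonempty closed convex sets with projections $P_i$. With $\phi_i=0$, $T_i=I-P_i$ and $\rho_i=\alpha\in(0,2)$, system (1) becomes

$$x_i=S_i(x_{\sigma(i)}),\qquad S_i=(1-\alpha)I+\alpha P_i,\qquad i=1,\dots,n.\tag{2}$$

A solution of (2) is a *cycle of order $\sigma$*, and $\bar x=\frac1n\sum_i x_i$ is its *centre*. Put

$$\Lambda(y)=\sum_{i=1}^n d(y,K_i)^2,\qquad \Lambda_*=\inf_H\Lambda .$$

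**Remark 1** For $\alpha=1$, system (2) is also the case of (1) in which $T_i=0$ and $\phi_i$ is the indicator function of $K_i$.

**Definition 1** A family $(K_i)$ is *admissible* if $\Lambda_*>0$ and it has a cycle of every order. Its *error* $e(\sigma)$ is the supremum of $\Lambda(\bar x)/\Lambda_*-1$ over the cycles of order $\sigma$. Let $\mathbb E$ denote the mean over all orders. Taking suprema over all Hilbert spaces and admissible families, define

$$e_{\max}=\sup\max_\sigma e(\sigma),\qquad e_{\rm av}=\sup\mathbb E\,e(\sigma),\qquad e_{\min}=\sup\min_\sigma e(\sigma).$$

Thus $e_{\min}$ is the error that remains when the order may be chosen with full knowledge of the sets. Throughout the paper,

$$m=n-1,\quad \beta=\frac{\alpha}{2-\alpha},\quad \lambda=\cot\frac\pi n,\quad c=\frac{n-2}{3},$$

$$w=\beta^2\lambda^2,\qquad b=\beta^2c,\qquad \Psi=b+\frac{wb}{1+b}.$$

We prove that

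$$e_{\max}=w,\qquad \frac{\Psi}{8}\le e_{\min}\le e_{\rm av}\le3\Psi .$$

For $\alpha\le1$ this gives the following orders of magnitude.

| | $\alpha\le n^{-1}$ | $n^{-1}\le\alpha\le n^{-1/2}$ | $n^{-1/2}\le\alpha\le1$ |
|---|---|---|---|
| worst order | $\alpha^2n^2$ | $\alpha^2n^2$ | $\alpha^2n^2$ |
| best or random order | $\alpha^2n$ | $\alpha^4n^3$ | $\alpha^2n^2$ |

# 1 Projection Methods

In this section we state the methods and reduce (2) to a single variational inequality. We then show that every polyhedral inequality of that type arises from (2), up to an arbitrarily small error.

**Algorithm 1** Fix an order $\sigma$ and a starting point. In each sweep, apply $S_i$ to the most recent point for $i=\sigma^{-1}(1),\sigma^{-2}(1),\dots,\sigma^{-n}(1)=1$. Denote by $x_{i,k}$ the output of $S_i$ in sweep $k$.

**Algorithm 2** Draw an order uniformly at random, and run Algorithm 1 with that order.

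**Remark 2** Algorithm 1 is the scheme of [2] with unit weights and no error terms. The maps $S_i$ are averaged. Hence, if a cycle of order $\sigma$ exists, $(x_{1,k},\dots,x_{n,k})$ converges weakly to one from every starting point [15, Chapter 5]. Our bounds concern the solutions of (2), so they also apply to any other method that solves (2).

Real $n\times n$ matrices act on $H^n$ by forming linear combinations of the components. Let $H_0^n$ be the subspace of $n$-tuples with sum zero, let $V=\mathbb R_0^n$, and let $\Pi$ be the matrix that subtracts the mean. Define $R=R_\sigma$ by $(Rx)_i=x_{\sigma(i)}$. Put

$$C=C_\sigma=(I+R)(I-R)^{-1}\quad\text{on }V,$$

and let $C=0$ on constant vectors. The use of the shift and of the skew part of $(I-R)^{-1}$ for cycles follows [16].

**Lemma 1** The following statements hold.

(i) $C$ is skew and commutes with $R$. Its eigenvalues on $V$ are $\mathrm i\cot(k\pi/n)$, $1\le k\le m$. In particular its operator norm is $\lambda$.

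(ii) $\operatorname{tr}(C^{\top}C)=mc$ and $\mathbb E\,C_\sigma^{\top}C_\sigma=c\,\Pi$. In particular $b\le w$.

(iii) $\lambda^2\ge mc/4$ and $\operatorname{tr}\big((C^\top C)^2\big)\ge m\lambda^2c/2$.

(iv) Suppose $(I-R)x=\alpha g$, and put $q=Rx+g$ and $h=(1-\alpha/2)g$. Then $g\in H_0^n$, $\bar q=\bar x$, and

$$\Pi x=\beta(I+C)h,\qquad \Pi Rx=\tfrac\alpha2(C-I)g,\qquad \Pi q=(I+\beta C)h .$$

**Proof** The matrix $R$ is orthogonal, and its eigenvalues on $V$ are the $n$th roots of unity other than $1$. This gives (i).

The trace in (ii) is the classical identity $\sum_{k=1}^{m}\cot^2(k\pi/n)=(n-1)(n-2)/3$. The set of orders is invariant under conjugation, so $\mathbb E\,C_\sigma^\top C_\sigma$ commutes with all permutation matrices. It vanishes on constants, and is therefore a multiple of $\Pi$. The trace determines the multiple.

For $n=3$, the first inequality in (iii) reads $1/3\ge1/6$. For $n\ge4$ we have

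$$\lambda^2\ge n^2/\pi^2-1\ge n^2/10-1\ge(n-1)(n-2)/12 .$$

The second inequality follows because the trace is at least $2\lambda^4$.

For (iv), use the identities $2(I-R)^{-1}=I+C$ and $2R(I-R)^{-1}=C-I$ on $V$, together with $\frac\alpha2g=\beta h$. ∎

**Lemma 2** Let $\mathcal K\subset H_0^n$ be nonempty, closed and convex, and let $r$ be its point of least norm. For each order there is a unique pair $(p,h)=(p^\sigma,h^\sigma)$ such that

$$p\in\mathcal K,\qquad p=(I+\beta C)h,\qquad \langle h,v-p\rangle\ge0\quad\forall v\in\mathcal K.\tag{3}$$

It satisfies

$$\Big\|h-\frac r2\Big\|\le\frac{\|r\|}2,\qquad \|h-r\|\le\beta\|Cr\|,\qquad \|p\|^2\le\|r\|^2+\beta^2\|Ch\|^2\le(1+w)\|r\|^2.\tag{4}$$

**Proof** Let $A=(I+\beta C)^{-1}$. Since $C$ is skew,

$$\langle Av,v\rangle=\|Av\|^2\ge\frac{\|v\|^2}{1+w}.\tag{5}$$

Problem (3) is thus a variational inequality for a bounded coercive linear operator. It has a unique solution by Stampacchia's theorem [17].

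Taking $v=r$ gives $\langle h,r\rangle\ge\langle h,p\rangle=\|h\|^2$. This is the first inequality in (4), and it implies $\|h\|\le\|r\|$. The last two inequalities then follow from $\|p\|^2=\|h\|^2+\beta^2\|Ch\|^2$.

Minimality of $r$ gives $\langle r,p-r\rangle\ge0$. Combining this with $\langle h,r-p\rangle\ge0$, we obtain

$$0\ge\langle h-r,p-r\rangle=\|h-r\|^2+\beta\langle h-r,Cr\rangle .$$

The second inequality follows. ∎

**Lemma 3** Let $\mathcal K$ be the closure of $\Pi(K_1\times\dots\times K_n)$, and let $r,p,h$ be as in Lemma 2. Then $\Lambda_*=\|r\|^2$. If $x$ is a cycle of order $\sigma$ and $q_i=P_i(x_{\sigma(i)})$, then

$$\bar q=\bar x,\qquad\Pi q=p,\qquad \Pi x=\beta(I+C)h,\qquad\Lambda(\bar x)\le\|p\|^2 .$$

If $\Pi(K_1\times\dots\times K_n)$ is closed, then cycles of every order exist. This holds for bounded sets, and for polyhedra in finite dimension.

**Proof** The first assertion follows from $\min_{z\in H}\sum_i\|y_i-z\|^2=\|\Pi y\|^2$.

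Given a cycle, put $g=q-Rx$. Then $(I-R)x=\alpha g$, and $\langle g_i,y_i-q_i\rangle\ge0$ for all $y_i\in K_i$. We sum over $i$ and use $g\in H_0^n$. By Lemma 1(iv), the pair $(\Pi q,(1-\alpha/2)g)$ solves (3), and the stated identities hold. Since $q_i\in K_i$, we also have $\Lambda(\bar x)\le\sum_i\|q_i-\bar q\|^2=\|p\|^2$.

Conversely, suppose that $p=\Pi q$ with $q_i\in K_i$. Put $g=h/(1-\alpha/2)$ and $x_i=\bar q+\beta((I+C)h)_i$. Then $(I-R)x=\alpha g$, and Lemma 1(iv) gives $Rx+g=q$. Test (3) with $v=\Pi y$, where $y$ differs from $q$ only in its $i$th component. This gives $\langle g_i,y_i-q_i\rangle\ge0$ for all $y_i\in K_i$, that is, $q_i=P_i(x_{\sigma(i)})$. Hence $x$ is a cycle. ∎

The set $\mathcal K$ in Lemma 3 comes from a product of sets. The next lemma shows that this places no restriction on lower bounds.

**Lemma 4** Let $E$ be a Euclidean space and let $\mathcal K\subset E_0^n$ be a nonempty polyhedron with $0\notin\mathcal K$. Let $r$ and $p^\sigma$ be as in Lemma 2. For $M\ge1$ define

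$$K_i=\{(z_i,Mz):z\in\mathcal K\}\subset E\oplus E^n,\qquad i=1,\dots,n.$$

This family is admissible and $\Lambda_*\le\|r\|^2$. For each $\delta>0$ and all sufficiently large $M$,

$$\Lambda(y)\ge\|p^\sigma\|^2-\delta$$

for every order $\sigma$, every cycle of that order, and every point $y$ in its convex hull.

**Proof** The sets $K_i$ are polyhedra, so cycles exist by Lemma 3, and $\Lambda_*=0$ only if the sets have a common point. A common point would give $z\in\mathcal K$ with all components equal, hence $z=0$. So the family is admissible. Also $\Lambda_*\le\Lambda(0,Mr)\le\|r\|^2$.

Fix an order and a cycle $x$, and write $p=p^\sigma$. The projections $q_i$ of Lemma 3 have the form $q_i=(z^{(i)}_i,Mz^{(i)})$ with $z^{(i)}\in\mathcal K$. Let $\hat z=\frac1n\sum_i z^{(i)}\in\mathcal K$. Write $\Pi q=(a,\xi)$, so that

$$a=\Pi\big((z^{(i)}_i)_{i=1}^n\big),\qquad \xi_i=M(z^{(i)}-\hat z).$$

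Lemmas 2 and 3, applied to the family $(K_i)$, bound both $\|\Pi q\|$ and $\|\Pi x\|$ by a constant $B$ independent of $M$ and of the cycle. In particular $\sum_i\|z^{(i)}-\hat z\|^2\le B^2/M^2$. Since $\Pi\hat z=\hat z$, it follows that $\|a-\hat z\|\le B/M$.

The tuple with components $(p_i,Mp)$ belongs to $K_1\times\dots\times K_n$, and $\Pi$ maps it to $(p,0)$. Testing the variational inequality for $\Pi q$ at this point gives

$$\langle Aa,p-a\rangle\ge\langle A\xi,\xi\rangle\ge0 .$$

Inequality (3) for $\mathcal K$ gives $\langle Ap,\hat z-p\rangle\ge0$. Adding the two inequalities and using (5), we get

$$\frac{\|a-p\|^2}{1+w}\le\langle A(a-p),a-p\rangle\le\langle Ap,\hat z-a\rangle\le\frac{\|Ap\|\,B}{M}.$$

Thus $\hat z\to p$ as $M\to\infty$, uniformly over cycles.

Now let $y=(u,Mz)$ lie in the convex hull of the cycle. Then $\|y-\bar x\|\le B$, and the second component of $\bar x=\bar q$ is $M\hat z$. Hence $z\to p$ uniformly as well. For every $v\in\mathcal K$,

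$$\|u-z_i\|\le\|u-v_i\|+\|v-z\|\le\sqrt{1+M^{-2}}\;\|y-(v_i,Mv)\| .$$

Consequently

$$(1+M^{-2})\Lambda(y)\ge\sum_i\|u-z_i\|^2\ge\|\Pi z\|^2\longrightarrow\|p\|^2 .$$

There are finitely many orders, so one choice of $M$ serves for all of them. ∎

# 2 Applications

We first treat an arbitrary order. The upper bound is of the same kind as the price-of-anarchy estimates for asymmetric costs in [18].

**Theorem 1** Every cycle satisfies $\Lambda(\bar x)\le(1+w)\Lambda_*$, and $e_{\max}=w$. The supremum is approached already by $n$ hyperplanes in $\mathbb R^{n-1}$. In particular, for $\alpha=1$ the best possible factor is $1/\sin^2(\pi/n)$.

**Proof** The upper bound follows from Lemma 3 and (4).

For $0\ne r\in V$, consider

$$\mathcal K_r=\{v\in V:\langle r,v\rangle=\|r\|^2\}.\tag{6}$$

Its point of least norm is $r$. For every order, (3) is solved by $h=r$ and $p=r+\beta C_\sigma r$. Hence

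$$\|p\|^2=\|r\|^2+\beta^2\|C_\sigma r\|^2.\tag{7}$$

Fix $\sigma$, choose $r$ with $\|C_\sigma r\|=\lambda\|r\|$, and apply Lemma 4 with $E=\mathbb R$. The resulting sets are hyperplanes of the affine space $\mathbb R\times M\mathcal K_r$, which has dimension $n-1$. This space contains all cycles and all minimizers of $\Lambda$. ∎

**Remark 3** The same computation treats the squared perimeter. Let $\alpha=1$, let $x$ be a cycle, and let $y_i\in K_i$. Then $2h=(I-R)x$ and

$$\|h\|\le\|\Pi y\|\le\frac{\|(I-R)y\|}{2\sin(\pi/n)} .$$

So $x$ minimizes $\sum_i\|y_i-y_{\sigma(i)}\|^2$ over $K_1\times\dots\times K_n$ to within the factor $1/\sin^2(\pi/n)$.

Next we bound the mean error of Algorithm 2. The first estimate uses a comparison with the residuals at the optimum, as in [11].

**Theorem 2** For every admissible family,

$$\mathbb E\,e(\sigma)\le\min\Big\{b(1+\sqrt w)^2,\ \tfrac14(\sqrt b+\sqrt w)^2\Big\}\le3\Psi .$$

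**Proof** By Lemma 3 and (4), $e(\sigma)\le\beta^2\|C_\sigma h^\sigma\|^2/\|r\|^2$. Compare $h^\sigma$ first with $r$ and then with $r/2$. By (4),

$$\|C_\sigma h^\sigma\|\le(1+\beta\lambda)\|C_\sigma r\|,\qquad \|C_\sigma h^\sigma\|\le\tfrac12\|C_\sigma r\|+\tfrac\lambda2\|r\| .$$

The vector $r$ does not depend on the order, so $\mathbb E\|C_\sigma r\|^2=c\|r\|^2$ by Lemma 1(ii). Taking mean squares, with Minkowski's inequality in the second case, gives the two bounds.

If $b\le1/2$, the first bound is at most $2b+2bw\le3\Psi$. If $b\ge1/2$, the second is at most $(b+w)/2\le3\Psi$. ∎

The main theorem shows that Theorem 2 cannot be improved, beyond a constant factor, by any choice of the order.

**Theorem 3** Let $n\ge3$ and $0<\alpha<2$. In each of the following cases there is an admissible family such that

$$\Lambda(y)\ge(1+\eta)\Lambda_*$$

for every order, every cycle of that order, and every point $y$ in the convex hull of that cycle.

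(i) $\eta<b$ is arbitrary, and the sets are hyperplanes in $\mathbb R^{n-1}$.

(ii) $\eta=\Psi/8$, and the sets are affine subspaces of $\mathbb R^{2n(n+1)}$.

(iii) $n\ge4$, $\beta^2n\ge2\pi^2$, $\eta=w/4$, and the sets are polytopes in $\mathbb R^{n(n+1)}$.

**Proof** By Lemma 4, it suffices to find one set $\mathcal K$ of the appropriate type, not containing $0$, such that $\|p^\sigma\|^2>(1+\eta)\|r\|^2$ for all $\sigma$.

(i) Use (6) with $r=\Pi\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. The matrix $C_\sigma$ commutes with $R_\sigma$, which permutes the coordinate vectors transitively. Hence all its columns have the same norm, and

$$\|C_\sigma r\|^2=\frac{mc}{n}=c\|r\|^2 .$$

By (7), $\|p^\sigma\|^2=(1+b)\|r\|^2$ for every order.

For (ii) and (iii), identify $(\mathbb R^n)^n$ with the $n\times n$ matrices, the components being the rows. The inner product is then the Frobenius product, and $C_\sigma$ acts by left multiplication. Symmetric matrices are orthogonal to skew ones. Put

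$$\mathcal M=\{X:X=\Pi X\Pi\}.$$

Then $\Pi,C_\sigma\in\mathcal M$, and $\langle\Pi,X\rangle=\operatorname{tr}X$ for $X\in\mathcal M$.

(ii) The key observation is that

$$(I+\beta C_\sigma)(\Pi-\beta C_\sigma)=\Pi+\beta^2C_\sigma^\top C_\sigma$$

is symmetric and has the same trace for every order. Take $E=\mathbb R^n\oplus\mathbb R^n$, put $\theta=\sqrt{1+b}$, and define

$$\mathcal K=\big\{(X,Y)\in\mathcal M\times\mathcal M:\ X=X^\top,\ \operatorname{tr}X+\theta\operatorname{tr}Y=2m(1+b)\big\}.$$

Its point of least norm is a multiple of $(\Pi,\theta\Pi)$, and

$$\|r\|^2=\frac{4m(1+b)^2}{2+b}.$$

For each order set

$$h^\sigma=(\Pi-\beta C_\sigma,\ \theta\Pi),\qquad p^\sigma=(I+\beta C_\sigma)h^\sigma=\big(\Pi+\beta^2C_\sigma^\top C_\sigma,\ \theta(\Pi+\beta C_\sigma)\big).$$

Lemma 1(ii) shows that $p^\sigma\in\mathcal K$. For every $(X,Y)\in\mathcal K$, symmetry of $X$ gives

$$\langle h^\sigma,(X,Y)\rangle=\operatorname{tr}X+\theta\operatorname{tr}Y=2m(1+b).$$

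So $\langle h^\sigma,\cdot\rangle$ is constant on $\mathcal K$, and $(p^\sigma,h^\sigma)$ solves (3).

Let $s=\beta^4\operatorname{tr}\big((C_\sigma^\top C_\sigma)^2\big)/m$. This number does not depend on $\sigma$, and $s\ge wb/2$ by Lemma 1(iii). We have

$$\|p^\sigma\|^2=m\big(1+2b+s+(1+b)^2\big).$$

Therefore

$$\frac{\|p^\sigma\|^2}{\|r\|^2}-1=\frac{b(2+2b+b^2)+(2+b)s}{4(1+b)^2}\ge\frac b4+\frac{wb}{8(1+b)}>\frac\Psi8 .$$

(iii) Take $E=\mathbb R^n$. Let $Q_\sigma$ be the orthogonal projection onto the real invariant plane of $C_\sigma$ belonging to the eigenvalues $\pm\mathrm i\lambda$. Put $J_\sigma=C_\sigma Q_\sigma/\lambda$. Then $J_\sigma$ is skew, $J_\sigma^\top J_\sigma=Q_\sigma$, and $C_\sigma J_\sigma=-\lambda Q_\sigma$. With $\varepsilon=\sqrt{m/2}$, define

$$h^\sigma=\Pi-\varepsilon J_\sigma,\qquad p^\sigma=(I+\beta C_\sigma)h^\sigma=(\Pi+\beta\varepsilon\lambda Q_\sigma)+D_\sigma,$$

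where $D_\sigma=\beta C_\sigma-\varepsilon J_\sigma$ is skew. Note that $\langle h^\sigma,p^\sigma\rangle=\|h^\sigma\|^2=2m$.

The hypothesis $\beta^2n\ge2\pi^2$ gives

$$\varepsilon\le\frac{\beta n}{2\pi}\le\frac{\beta}{\sin(2\pi/n)}=\beta\Big(\cot\frac\pi n-\cot\frac{2\pi}n\Big).$$

By Lemma 1(i), the operator norm of $D_\sigma$ is therefore $\beta\lambda-\varepsilon$.

Let $\tau$ be any order, and let $v_1,v_2$ be an orthonormal basis of the range of $Q_\tau$. Then

$$\langle J_\tau,D_\sigma\rangle=\sum_{j=1}^2\langle J_\tau v_j,D_\sigma v_j\rangle\le2(\beta\lambda-\varepsilon).$$

It follows that

$$\langle h^\tau,p^\sigma\rangle=m+2\beta\varepsilon\lambda-\varepsilon\langle J_\tau,D_\sigma\rangle\ge m+2\varepsilon^2=2m .$$

Also $\langle h^\tau,2\Pi\rangle=2m$.

Let $\mathcal K$ be the convex hull of $2\Pi$ and all the matrices $p^\sigma$. We have shown that $\langle h^\tau,v\rangle\ge2m=\langle h^\tau,p^\tau\rangle$ on $\mathcal K$. Hence $0\notin\mathcal K$, and $(p^\tau,h^\tau)$ solves (3) for every order $\tau$. Moreover $\|r\|^2\le\|2\Pi\|^2=4m$, while

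$$\|p^\tau\|^2=2m+\beta^2\|C_\tau+\varepsilon\lambda Q_\tau\|^2=m(2+b+w).$$

The hypotheses imply $b\ge\pi^2/3>2$. Thus $\|p^\tau\|^2>(1+w/4)\|r\|^2$. ∎

**Corollary 1** For all $n\ge3$ and $0<\alpha<2$ we have $\Psi/8\le e_{\min}\le e_{\rm av}\le3\Psi$. In addition:

(i) If $n\ge4$ and $\beta^2n\ge2\pi^2$, in particular if $\alpha=1$ and $n\ge20$, then

$$\frac14\le\frac{e_{\min}}{e_{\max}}\le\frac{e_{\rm av}}{e_{\max}}\le\frac14\Big(1+\frac{\sqrt c}{\lambda}\Big)^2=\frac14+O(n^{-1/2}).$$

Hence $e_{\min}\sim n^2/(4\pi^2)$ for $\alpha=1$.

(ii) If $\alpha n\to0$, then $e_{\min}\sim e_{\rm av}\sim b$.

(iii) Let $n\to\infty$ and $\alpha=\alpha_n\le1$. Then $e_{\min}\to0$ if and only if $\alpha_n=o(n^{-3/4})$, and $e_{\min}$ is bounded if and only if $\alpha_n=O(n^{-3/4})$. The same holds for $e_{\rm av}$. For $e_{\max}$ the corresponding threshold is $n^{-1}$.

**Proof** The first statement, (i) and (ii) follow by combining Theorems 1, 2 and 3. For $\alpha\le1$ we have $b\asymp\alpha^2n$ and $w\asymp\alpha^2n^2$, with absolute constants. Therefore

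$$\Psi\asymp\alpha^2n+\frac{\alpha^4n^3}{1+\alpha^2n},$$

which gives (iii). ∎

**Remark 4** The loss in Theorem 3 comes from repeating one order. For comparison, recall the standard estimate

$$\|S_ix-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)\,d(x,K_i)^2+2\alpha\,d(x,K_i)\,d(z,K_i).$$

Suppose the index is drawn uniformly and independently at every step. Telescoping and the Cauchy–Schwarz inequality show that the time averages of the expected value of $\Lambda$ have upper limit at most $(1+\beta)^2\Lambda_*$. For $\alpha=1$, independent sampling thus loses a factor of at most $4$, whereas every fixed order can lose a factor of order $n^2$.

Finally we consider (1) with $\phi_i=0$, $\rho_i=\alpha$ and $T_i=\nabla f_i$, that is,

$$x_i=x_{\sigma(i)}-\alpha\nabla f_i(x_{\sigma(i)}),\qquad i=1,\dots,n.\tag{8}$$

In this larger class the term $\alpha^4n^3$ persists up to $\alpha=1$.

**Theorem 4** Let $n\ge3$ and $0<\alpha\le1$. Let $f_1,\dots,f_n$ be convex functions with $1$-Lipschitz gradients. Suppose that $F=\sum_i f_i$ has a minimizer $z$, and put $\nu^2=\sum_i\|\nabla f_i(z)\|^2$.

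(i) If (8) has a solution $x^\sigma$ for each order, then

$$\mathbb E\big[F(\bar x^\sigma)-F(z)\big]\le\frac{\alpha^2(n+1)}{24}\Big(1+\frac{\beta}{\sin(\pi/n)}\Big)^2\nu^2=O(\alpha^2n+\alpha^4n^3)\,\nu^2 .$$

(ii) There is an absolute constant $c_0>0$ with the following property. For all such $n$ and $\alpha$, there are quadratic functions $f_i$ as above, with $\nu>0$, such that (8) is solvable for every order and every solution satisfies

$$F(\bar x)-F(z)\ge c_0(\alpha^2n+\alpha^4n^3)\,\nu^2 .$$

**Proof** (i) Put $g_i=-\nabla f_i(x_{\sigma(i)})$ and $r_i=-\nabla f_i(z)$. Then $(I-R)x=\alpha g$ and $g,r\in H_0^n$. At each point $x_{\sigma(i)}$, bound $f_i(\bar x)$ from above by smoothness and $f_i(z)$ from below by convexity. The linear terms cancel in the sum, and Lemma 1(iv) gives

$$F(\bar x)-F(z)\le\tfrac12\|\Pi Rx\|^2=\tfrac{\alpha^2}8\|(I-C)g\|^2 .$$

By the Baillon–Haddad theorem [15], each $\nabla f_i$ is $1$-cocoercive. Hence

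$$\|g-r\|^2\le-\langle g-r,\Pi Rx\rangle=\tfrac\alpha2\|g-r\|^2+\tfrac\alpha2\langle g-r,(I-C)r\rangle .$$

It follows that $\|g-r\|\le\beta\|(I-C)r\|$. The operator norm of $I-C$ is $1/\sin(\pi/n)$, so

$$\|(I-C)g\|\le\Big(1+\frac\beta{\sin(\pi/n)}\Big)\|(I-C)r\| .$$

Lemma 1(ii) gives $\mathbb E\|(I-C_\sigma)r\|^2=(n+1)\nu^2/3$, which proves (i).

(ii) Suppose first that $b\le2$. Take $f_i=\frac12d(\cdot,K_i)^2$ with the affine subspaces of Theorem 3(ii). Then $\nu^2=\Lambda_*$, and every solution satisfies $F(\bar x)-F(z)\ge\Psi\nu^2/16$. This suffices, because $\Psi\ge b+wb/3$.

Now suppose that $b>2$. Then $\beta\lambda^2\ge w\ge b>2$ and $\alpha n\ge1$. Let $\mathcal S$ be the space of symmetric matrices in $\mathcal M$. Give $V\oplus\mathcal S$ the squared norm $\|u\|^2+M^2\|Z\|^2$, where $\|Z\|$ is the Frobenius norm. With $\kappa=(1+M^{-2})^{-1}$, define

$$f_i(u,Z)=\frac\kappa2\|u-Z_i\|^2-\frac1n\operatorname{tr}Z,$$

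where $Z_i$ is the $i$th row of $Z$. These are convex quadratics with $1$-Lipschitz gradients. The minimizer of $F$ is $z=(0,\Pi/\kappa)$, and

$$F(u,Z)-F(z)\ge\frac\kappa2\|Z-\Pi/\kappa\|^2,\qquad \nu^2=m+O(M^{-2}).\tag{9}$$

Write $x_i=(u_i,Z^{(i)})$ and $g_i=\kappa\big(Z_i^{(\sigma(i))}-u_{\sigma(i)}\big)$. Let $P_{\mathcal S}$ be the Frobenius projection onto $\mathcal S$. System (8) reads

$$u_i=u_{\sigma(i)}+\alpha g_i,\qquad Z^{(i)}=Z^{(\sigma(i))}-\alpha M^{-2}\big(P_{\mathcal S}(\mathbf e_ig_i^\top)-\Pi/n\big).$$

Replace the last matrix equation by the sum of all $n$ matrix equations, divided by $\alpha M^{-2}$. The new equation is $P_{\mathcal S}G=\Pi$, where $G$ has rows $g_i$. We obtain an equivalent square linear system whose coefficients extend continuously to $M^{-2}=0$.

At $M^{-2}=0$, all the $Z^{(i)}$ equal one matrix $Z$, and Lemma 1(iv) gives

$$G\in\mathcal M,\qquad Z=(1-\alpha/2)(I+\beta C)G .$$

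In the homogeneous system $G$ is skew, so $0=\langle G,Z\rangle=(1-\alpha/2)\|G\|^2$. Then $G$, $Z$ and all $u_i$ vanish. The limiting system is therefore nonsingular. Its solution has $G=\Pi-\beta C$, with the $u_i$ equal to the rows of $\frac\alpha2(I+C)G$. For this solution,

$$Z-\Pi=\frac\alpha2\big(\beta C^\top C-\Pi\big).$$

For large $M$, system (8) thus has a unique solution for each order, and this solution tends to the one just found. By (9),

$$\liminf_{M\to\infty}\frac{F(\bar x)-F(z)}{\nu^2}\ge\frac{\alpha^2(\beta\lambda^2-1)^2}{4m}\ge\frac{\alpha^2\beta^2\lambda^4}{16m}.$$

By Lemma 1(iii), the right side is at least an absolute multiple of $\alpha^4n^3$. Since $\alpha n\ge1$, this term also dominates $\alpha^2n$. Taking $M$ large enough for all orders completes the proof. ∎

**Remark 5** The lower bounds are worst-case statements about limit cycles. The examples depend on $n$ and $\alpha$, and their dimension grows with $n$. We do not determine the error of the best order in a fixed dimension. For hyperplanes alone, our results place that error between $b$ and $3\Psi$.
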